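\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[a4paper,margin=25mm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{axiom}{Axiom}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{When can journal ranking be independent \\ of the level of aggregation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent
In der Beschr\"ankung zeigt sich erst der Meister.\footnote{``It is in restriction that the master first shows himself.''}
\begin{flushright}
(Johann Wolfgang von Goethe: \emph{Natur und Kunst})
\end{flushright}

\begin{abstract}
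\noindent
Invariance to aggregation and self-consistency are known to conflict in journal ranking. We ask which patterns of citation traffic cause the conflict. Self-citations are disregarded, the (integer) number of citations exchanged by each pair of journals is prescribed, and their direction is left free. If this pattern is a regular simple graph, the axioms are compatible exactly when the graph is complete, is empty, or has four nodes. If aggregation must also preserve strict preferences, round-robins are the only connected regular multigraphs that allow both. If journals are arbitrary bundles of articles and traffic depends only on topics, the axioms are compatible exactly when the matrix of traffic between topics has rank at most one. We also show that, on the unrestricted domain with at least three journals, the anonymous methods preserving both ties and strict preferences under aggregation are those given by a fixed ordering of two totals: citations received and citations given.

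\vspace{.5em}\noindent\textbf{\emph{MSC} class}: 05C20, 91B14

\vspace{.5em}\noindent\textbf{\emph{JEL} classification number}: C44, D71
\end{abstract}

\section{Introduction}

Anyone who ranks the journals of a discipline has to decide how finely the rest of the literature should be listed. Csat\'o (2019a) calls a method \emph{invariant to aggregation} if uniting some journals does not disturb the order of the others. He shows that this requirement conflicts with \emph{self-consistency} (Chebotarev and Shamis, 1997), which asks that better results against stronger journals lead to a higher rank. His proof rests on one example, a cycle of four journals, whose simplicity suggests that domain restrictions will be of little help.

In social choice theory, an impossibility theorem is usually followed by a search for the domains that escape it (Black, 1948; Kalai and Muller, 1977). Little of this kind is available for self-consistency. The closest work is Csat\'o (2019b), where self-consistency is confronted with independence of irrelevant matches. These two fail together on the four-cycle, but the row sum satisfies both on round-robin problems. That paper also obtains a positive result by limiting independence to the macrovertices of Chebotarev (1994), which are groups whose members meet each outsider equally often. Neither paper locates the border between possibility and impossibility.

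We ask where this border lies for invariance to aggregation. We prescribe how many citations each pair of journals exchanges, leave their direction free, and require the axioms on the resulting problems and on their aggregates. Throughout, self-citations are disregarded. For integer numbers of exchanged citations, three classifications are obtained.
\begin{itemize}
\item If the pattern is a regular simple graph, the axioms are compatible if and only if the graph is complete, is empty, or has four nodes (Theorem~\ref{ThGraph}).
\item If the pattern is a connected regular multigraph, and strict preferences must be preserved too, they are compatible if and only if it is a round-robin (Theorem~\ref{ThMulti}).
\item If journals are arbitrary bundles of articles, and the traffic between two articles depends only on their topics, the axioms are compatible if and only if the matrix of traffic between topics has rank at most one. This yields a largest domain of this type (Theorem~\ref{ThTopic}).
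\end{itemize}

The exception for four nodes needs a comment. The axiom of Csat\'o (2019a) says that weak preferences survive aggregation, so a strict preference may turn into a tie. His proof uses the stronger property that strict preferences survive as well. We keep the two versions apart. Under the weaker one, the four-cycle turns out to be the \emph{only} connected, non-complete regular graph on which the axioms can coexist. The impossibility theorem is true under either version.

We also determine what invariance to aggregation permits on its own. On the unrestricted domain with at least three journals, an anonymous method satisfies the stronger version exactly if it applies a fixed ordering to the totals of citations received and given (Theorem~\ref{ThTotals}). Rubinstein (1980) and Bouyssou (1992) derive particular rankings based on such totals from independence and monotonicity conditions. No monotonicity is used in our result.

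Section~\ref{Sec2} describes the model, and Section~\ref{Sec3} presents the axioms. Section~\ref{Sec4} deals with invariance to aggregation alone. The three classifications are proved in Section~\ref{Sec5}, and Section~\ref{Sec6} concludes.

\section{The journal ranking problem} \label{Sec2}

A \emph{journal ranking problem} $(N,C)$ consists of a finite set $N$ of $n$ journals and a nonnegative real matrix $C=[c_{ij}]$, where $c_{ij}$ measures the citations that $i$ receives from $j$. All problems are loopless, that is, $c_{ii}=0$. Write
\[
m_{ij}=c_{ij}+c_{ji},\qquad r_{ij}=c_{ij}-c_{ji},\qquad d_i=\sum_j m_{ij},\qquad s_i=\sum_j r_{ij}.
\]
Here $M=[m_{ij}]$ is the \emph{matches matrix}, $d_i$ is the number of matches of $i$, and $s_i$ is its \emph{net citation}, also known as the row sum. For disjoint sets $A,B\subset N$, let $m(A,B)$ and $r(A,B)$ be the sums of $m_{ij}$ and $r_{ij}$ over $i\in A$, $j\in B$, and let $d(A)=m(A,N\setminus A)$. A one-element set is identified with its member.

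The \emph{comparison graph} $G$ joins $i$ and $j$ if $m_{ij}>0$. The matches matrix is called
\begin{itemize}
\item \emph{connected} if $G$ is connected;
\item \emph{balanced} if all $d_i$ are equal;
\item \emph{unweighted} if all its entries are $0$ or $1$;
\item \emph{round-robin} if all its off-diagonal entries are equal;
\item of \emph{product form} if there are numbers $a_i\ge 0$ with $m_{ij}=a_ia_j$ for all $i\neq j$.
\end{itemize}

Journals $i$ and $j$ \emph{draw} if $r_{ij}=0$, and $i$ \emph{beats} $j$ if $c_{ij}=m_{ij}>0$. A problem is \emph{extremal} if, in every pair, the journals draw or one beats the other. Given $M$, we specify an extremal problem by listing who beats whom; all other pairs draw. Note that $C$ may have fractional entries when $M$ is integer.

\begin{definition}
\emph{Aggregate}: Take a partition of $N$. The corresponding aggregate of $(N,C)$ has the blocks as its journals. Block $A$ receives $\sum_{i\in A,\,j\in B}c_{ij}$ citations from block $B\neq A$, and citations within a block are deleted.
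\end{definition}

\begin{definition}
\emph{Domain}: A domain is a set of problems that contains all aggregates of its members. The domain $\mathcal D(M)$ consists of all problems with matches matrix $M$ and their aggregates.
\end{definition}

A \emph{scoring procedure} $f$ on a domain gives a real score $f_i(N,C)$ to each journal in each problem. We write $i\succeq j$ if $f_i(N,C)\ge f_j(N,C)$, and use $\succ$ and $\sim$ for strict preference and tie. The procedure is \emph{anonymous} if renaming the journals only renames them in the ranking. It is \emph{continuous} if every strict preference survives all sufficiently small changes of $C$ that keep $M$ fixed. Neither property is assumed unless stated. Axioms are \emph{compatible} on a domain if some scoring procedure on that domain satisfies them all.

\section{Axioms of journal ranking} \label{Sec3}

\subsection{Invariance to aggregation}

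In the next two axioms, $\succeq$ is the ranking of a problem, $\succeq'$ is the ranking of one of its aggregates, and $k,\ell$ are any two journals that form one-element blocks.

\begin{axiom}
\emph{Invariance to aggregation} ($IA$) (Csat\'o, 2019a): $k\succeq\ell$ implies $k\succeq'\ell$.
\end{axiom}

\begin{axiom}
\emph{Strong invariance to aggregation} ($SIA$): $k\succeq\ell$ holds if and only if $k\succeq'\ell$.
\end{axiom}

The original formulation unites two journals at a time. It is equivalent to ours, since every aggregate is reached by such steps. We will use $IA$ in two ways: a tie passes from a problem to its aggregate, and a strict preference passes from the aggregate back to the problem.

\subsection{Self-consistency}

The \emph{competitors} of $i$ in an unweighted problem are the journals $h$ with $m_{ih}=1$.

\begin{axiom}
\emph{Self-consistency} ($SC$) (Chebotarev and Shamis, 1997; in the form of Csat\'o, 2019a): Suppose that $C=\sum_p C^{(p)}$ is a finite sum of unweighted problems on $N$. Suppose that, for each $p$, there is a bijection $g_p$ from the competitors of $i$ in $C^{(p)}$ to those of $j$ in $C^{(p)}$ such that
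\[
c^{(p)}_{ih}\ge c^{(p)}_{j\,g_p(h)}\qquad\text{and}\qquad f_h(N,C)\ge f_{g_p(h)}(N,C)
\]
for every competitor $h$ of $i$ in $C^{(p)}$. Then $i\succeq j$. If at least one of these inequalities is strict, then $i\succ j$.
\end{axiom}

This condition concerns each problem separately, and it is void unless $M$ is integer. Its hypothesis forces $d_i=d_j$. Summing the inequalities of each kind gives
\begin{equation} \label{EqSum}
s_i\ge s_j\qquad\text{and}\qquad \sum_h m_{ih}f_h\ge\sum_h m_{jh}f_h .
\end{equation}
Either inequality in \eqref{EqSum} is strict precisely when one of the inequalities summed to obtain it is strict.

If $M$ is integer, regard each pair $a,b$ as playing $m_{ab}$ single matches, in each of which $a$ has the \emph{result} $c_{ab}/m_{ab}$. Our impossibility proofs use self-consistency only through the following consequence.

\begin{lemma} \label{LemPair}
Let $f$ be self-consistent, let $M$ be integer, and let $r_{ij}\ge0$. Suppose that the matches of $i$ against third journals can be paired off with those of $j$ against third journals so that, in each pair, $i$ has at least as high a result and at least as highly ranked an opponent. Then $i\succeq j$. If, in addition, $r_{ij}>0$ or one of these comparisons is strict, then $i\succ j$.
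\end{lemma}

\begin{proof}
There is nothing to prove unless $j\succeq i$. Form one unweighted problem from each of the given pairs of matches, and one from each remaining single match. In a match between $i$ and $j$, journal $i$ has the weakly better result because $r_{ij}\ge 0$, and the weakly better opponent because $j\succeq i$. So the hypothesis of $SC$ holds, and both claims follow.
\end{proof}

\section{The methods that are invariant to aggregation} \label{Sec4}

The \emph{totals} of journal $i$ are the pair $t_i=\bigl(\sum_j c_{ij},\sum_j c_{ji}\bigr)\in\mathbb R_+^2$ of its citations received and given. They do not change when other journals are united. The next theorem shows that an anonymous invariant method can use nothing else to order two journals.

\begin{theorem} \label{ThTotals}
Let $f$ be an anonymous scoring procedure on the domain of all problems.
\begin{enumerate}
\item[(a)] If $f$ satisfies $IA$, there is a strict linear order $>^*$ on $\mathbb R_+^2$ such that, in every problem with at least three journals, $k\succ\ell$ implies $t_k>^*t_\ell$. In particular, journals with equal totals are tied.
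\item[(b)] The procedure satisfies $SIA$ if and only if there is a weak order $\ge^*$ on $\mathbb R_+^2$ such that, in every problem with at least three journals, $k\succeq\ell$ is equivalent to $t_k\ge^*t_\ell$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $IA$. All problems ranked in this proof have at least three journals.

\emph{Step 1: if $t_k=t_\ell$ and $m_{k\ell}=0$, then $k\sim\ell$.}
Let $O=N\setminus\{k,\ell\}$. Since the totals agree, there is a nonnegative $O\times O$ matrix $[p_{ij}]$ with row sums $c_{ki}$ and column sums $c_{\ell j}$. Likewise, there is one, $[q_{ij}]$, with row sums $c_{ik}$ and column sums $c_{j\ell}$. Define a problem on $\{k,\ell\}\cup(O\times O)$ by
\[
\tilde c_{k,(i,j)}=p_{ij},\quad \tilde c_{\ell,(i,j)}=p_{ji},\quad
\tilde c_{(i,j),k}=q_{ij},\quad \tilde c_{(i,j),\ell}=q_{ji},\quad
\tilde c_{(i,i),(j,j)}=c_{ij},
\]
with all other entries zero. Exchanging $k$ with $\ell$ and every $(i,j)$ with $(j,i)$ leaves this problem unchanged, so $k$ and $\ell$ are tied in it. Uniting the journals with the same first coordinate gives $(N,C)$, which inherits the tie.

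\emph{Step 2: disjoint unions.}
Place finitely many problems side by side with no citations between them. Let $k,\ell$ belong to one of the constituents. That constituent is an aggregate of the union: unite all the other constituents with one of its journals other than $k$ and $\ell$. Hence a tie between $k$ and $\ell$ passes from the union to the constituent, and a strict preference passes from the constituent to the union.

\emph{Step 3: if $t_k=t_\ell$, then $k\sim\ell$.}
Take the disjoint union of the problem with a copy of itself, and let $k'$ be the copy of $k$. Step~1 gives $k\sim k'\sim\ell$ in the union. By Step~2, $k\sim\ell$ in the original problem.

For (a), write $t\rhd t'$ if some problem ranks a journal with totals $t$ strictly above a journal with totals $t'$. Suppose that $\rhd$ has a cycle, and take the disjoint union of the problems witnessing it. All the strict preferences hold in the union by Step~2, and journals with equal totals are tied there by Step~3. This contradicts the transitivity of the ranking. So the transitive closure of $\rhd$ is a strict partial order, and it extends to a linear order (Szpilrajn, 1930).

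For (b), assume $SIA$. Every comparison in a constituent now agrees with the comparison in the union. Applying Step~3 to the union of two problems shows that the order of two journals depends only on their totals. Any three points of $\mathbb R^2_+$ occur as totals in a single problem, for instance in a union of three pairs of journals. The induced relation is therefore complete and transitive.

Conversely, aggregation preserves the totals of the unaffected journals, and a proper aggregate with two unaffected journals has at least three journals. Hence ranking by $\ge^*$ satisfies $SIA$.
\end{proof}

\section{The compatibility of the two axioms} \label{Sec5}

\subsection{Two possibility results}

Net citation is anonymous and continuous, and it satisfies $SIA$ on every domain. It is self-consistent on round-robin problems (Csat\'o, 2019b). We need a somewhat larger class.

\begin{proposition} \label{PropNet}
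Net citation is self-consistent on every problem in which $d_i=d_j$ implies $m_{ih}=m_{jh}$ for all $h\neq i,j$. This includes all problems with at most three journals and all problems of product form.
\end{proposition}

\begin{proof}
Suppose that the hypothesis of $SC$ holds for $i,j$ with $f=s$. By \eqref{EqSum}, $s_i\ge s_j$, with strict inequality if some result of $i$ is strictly better. Furthermore,
\[
\sum_h m_{ih}s_h-\sum_h m_{jh}s_h=m_{ij}(s_j-s_i)\le 0,
\]
so none of the inequalities between the scores of competitors is strict. This proves $SC$.

For the last sentence, note that $d_i-d_j=\sum_{h\neq i,j}(m_{ih}-m_{jh})$. If $n\le3$, this sum has at most one term. Under product form its terms $(a_i-a_j)a_h$ cannot have opposite signs. In both cases, a zero sum forces every term to vanish.
\end{proof}

Product form is inherited by aggregates, with weight $\sum_{i\in A}a_i$ for block $A$. So the problems with an integer matches matrix of product form constitute a domain, denoted by $\mathcal P$, on which $SIA$ and $SC$ are compatible.

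\begin{remark}
A size-adjusted method is available too. If all $a_i$ are positive and $\alpha=\sum_i a_i$, then $q_i=s_i/(\alpha a_i)$ solves the least squares equations $\sum_j m_{ij}(q_i-q_j)=s_i$. This value does not change when other journals are united. Thus the least squares method, which is self-consistent (Chebotarev and Shamis, 1998), satisfies $SIA$ on the connected problems in $\mathcal P$.
\end{remark}

\begin{proposition} \label{PropFour}
$IA$ and $SC$ are compatible on the domain of all problems with at most four journals.
\end{proposition}

\begin{proof}
Use net citation if $n\le3$. If $n=4$, use the solution of
\[
x=s+\varepsilon Mx,
\]
a variant of the generalised row sum of Chebotarev (1994). For small $\varepsilon>0$ the solution is unique, and it tends to $s$ as $\varepsilon\to0$. In each problem, fix $\varepsilon>0$ so small that $s_k>s_\ell$ implies $x_k>x_\ell$.

Self-consistency follows from Proposition~\ref{PropNet} if $n\le 3$. If $n=4$, it follows by adding $\varepsilon$ times the second inequality of \eqref{EqSum} to the first. Finally, $x_k\ge x_\ell$ implies $s_k\ge s_\ell$, which is $IA$ for the step from four journals to three. Aggregates with fewer journals impose no condition.
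\end{proof}

\subsection{An obstruction}

From now on all matches matrices are integer.

\begin{definition}
\emph{Outperformance}: Let $A$, $B$, $Z$ be a partition of $N$ into three nonempty sets. Set $A$ outperforms $B$ if
\[
d(A)=d(B),\qquad r(A,B)\ge0,\qquad r(A,Z)\ge r(B,Z),
\]
and at least one of the two inequalities is strict.
\end{definition}

\begin{lemma} \label{LemOut}
Let $f$ satisfy $IA$ and $SC$. If $A$ outperforms $B$, then $A\succ B$ in every aggregate that has $A$ and $B$ as blocks.
\end{lemma}

\begin{proof}
Since $d(A)=d(B)$, we have $m(A,Z)=m(B,Z)$. Lemma~\ref{LemPair} gives $A\succ B$ in the aggregate with blocks $A,B,Z$. By $IA$, this strict preference passes back to every finer aggregate that has $A$ and $B$ as blocks.
\end{proof}

\begin{definition}
\emph{Separating pair}: Let $k,\ell$ be different journals with $d_k=d_\ell$. A pair $(A,B)$ of disjoint subsets of $N\setminus\{k,\ell\}$ separates $k$ from $\ell$ if
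\[
m(k,A)-m(\ell,A)=m(\ell,B)-m(k,B)>0 .
\]
\end{definition}

In words, $k$ meets $A$ on some of the occasions when $\ell$ meets $B$. An advantage of $A$ over $B$ is then handed on to $k$. This is the mechanism of the example in Csat\'o (2019a), and we use it twice in the same problem.

\begin{lemma} \label{LemObs}
Suppose that $d_k=d_\ell$ and that both $k$ and $\ell$ draw with every other journal. Let $(A,B)$ and $(A',B')$ separate $k$ from $\ell$. If $A$ outperforms $B$ and $B'$ outperforms $A'$, then $IA$ and $SC$ are incompatible on the domain formed by this problem and its aggregates.
\end{lemma}

\begin{proof}
Suppose that $f$ satisfies both axioms. Consider the aggregate with blocks $k$, $\ell$, $A$, $B$ and, if it is nonempty, the set $Y$ of all remaining journals. Lemma~\ref{LemOut} gives $A\succ B$ there. The separation condition and $d_k=d_\ell$ imply $m(k,Y)=m(\ell,Y)$.

Pair the matches of $k$ and $\ell$ against a common opponent as far as possible. What remains is a positive number of matches of $k$ against $A$ and equally many of $\ell$ against $B$; pair these with each other. All results of $k$ and $\ell$ equal $1/2$, so Lemma~\ref{LemPair} gives $k\succ\ell$ in the aggregate. By $IA$, $k\succ\ell$ in the original problem.

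The pair $(B',A')$ separates $\ell$ from $k$. The same argument therefore gives $\ell\succ k$ in the original problem, a contradiction.
\end{proof}

\begin{figure}[htbp]
\centering
\caption{The problem of Example~\ref{ExPent} and two of its aggregates. A plain edge is a draw, and an arrow points from a journal to one that it beats.}
\label{FigPent}
\vspace{.5em}
\begin{tikzpicture}[every node/.style={draw,circle,minimum size=9mm,inner sep=1pt},>=stealth,thick]
\node (a1) at (126:1.4) {$1$}; \node (a2) at (54:1.4) {$2$};
\node (a3) at (-18:1.4) {$3$}; \node (a4) at (-90:1.4) {$4$};
\node (a5) at (198:1.4) {$5$};
\draw (a5)--(a1)--(a2)--(a3);
\draw[->] (a3)--(a4); \draw[->] (a5)--(a4);
\begin{scope}[xshift=5cm]
\node (b1) at (-1,1) {$1$}; \node (b2) at (1,1) {$2$};
\node (b3) at (1,-1) {$3,4$}; \node (b5) at (-1,-1) {$5$};
\draw (b5)--(b1)--(b2)--(b3); \draw[->] (b5)--(b3);
\end{scope}
\begin{scope}[xshift=9.5cm]
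\node (c1) at (-1,1) {$1$}; \node (c2) at (1,1) {$2$};
\node (c3) at (1,-1) {$3$}; \node (c5) at (-1,-1) {$4,5$};
\draw (c5)--(c1)--(c2)--(c3); \draw[->] (c3)--(c5);
\end{scope}
\end{tikzpicture}
\end{figure}

\begin{example} \label{ExPent}
Let $M$ be the adjacency matrix of the cycle $1,2,3,4,5$, and let both $3$ and $5$ beat $4$; see Figure~\ref{FigPent}. The pairs $(5,\{3,4\})$ and $(\{4,5\},3)$ separate $1$ from $2$, and each of these four sets has two matches with its complement. Journal $5$ outperforms $\{3,4\}$, while $3$ outperforms $\{4,5\}$. Hence Lemma~\ref{LemObs} applies.
\end{example}

Both aggregates in Figure~\ref{FigPent} are copies of the example of Csat\'o (2019a). By Proposition~\ref{PropFour}, five is the least number of journals for which $IA$ and $SC$ conflict.

\subsection{Balanced and unweighted problems}

A balanced and unweighted matches matrix is the adjacency matrix of a regular simple graph.

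\begin{theorem} \label{ThGraph}
Let $M$ be balanced and unweighted. Then $IA$ and $SC$ are compatible on $\mathcal D(M)$ if and only if the comparison graph is complete, is empty, or has four nodes. In every other case, they already conflict on a single extremal problem with matches matrix $M$ and its aggregates.
\end{theorem}

\begin{proof}
Complete and empty graphs are of product form, so Propositions~\ref{PropNet} and~\ref{PropFour} cover the three listed cases.

Otherwise, let $d\ge1$ be the degree of $G$ and $\bar d=n-1-d\ge1$ the degree of its complement. Regular graphs with $n\le3$ are complete or empty, so $n\ge5$. Either $(d-1)(\bar d-1)\ge2$, or $d=\bar d=2$, or $d=1$, or $\bar d=1$. In each case we construct an extremal problem to which Lemma~\ref{LemObs} applies.

\emph{Case 1: $(d-1)(\bar d-1)\ge2$.}
Then $d\ge2$ and $d\bar d>d+\bar d=n-1$. Fix a journal $k$. There are $d\bar d$ pairs $(u,\ell)$ such that $u$ is adjacent to $k$ and $\ell\neq u$ is not adjacent to $u$. None of them has $\ell=k$, so some $\ell\neq k$ occurs at least twice. Fix such an $\ell$ and put $O=N\setminus\{k,\ell\}$.

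Let $P$ be the set of journals in $O$ adjacent to $k$ but not to $\ell$, and $Q$ the set of those adjacent to $\ell$ but not to $k$. Then $|P|\ge2$, and $|Q|=|P|$ by regularity. Every pair in $P\times Q$ separates $k$ from $\ell$.

If $P$ contains two adjacent journals $u_1,u_2$, let $u_1$ beat $u_2$. For any $v\in Q$, journal $u_1$ outperforms $v$, and $v$ outperforms $u_2$. Use the pairs $(u_1,v)$ and $(u_2,v)$.

If it does not, take different $u_1,u_2\in P$. Since $d\ge2$, each $u_i$ has a neighbour $w_i\in O\setminus P$, possibly with $w_1=w_2$. Let $u_1$ beat $w_1$, and let $w_2$ beat $u_2$. If $Q$ contains a journal $v\notin\{w_1,w_2\}$, the pairs $(u_1,v)$ and $(u_2,v)$ work as before. Otherwise $Q=\{w_1,w_2\}$ and $w_1\neq w_2$. Then $u_1$ outperforms $w_1$, and $w_2$ outperforms $u_2$, so we use the pairs $(u_1,w_1)$ and $(u_2,w_2)$.

\emph{Case 2: $d=\bar d=2$.}
The graph is the five-cycle of Example~\ref{ExPent}.

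\emph{Case 3: $d=1$.}
The graph is a perfect matching, and $n\ge6$. Take three of its edges, $ku$, $\ell v$ and $hh'$, and let $h$ beat $h'$. Put
\begin{equation} \label{EqSets}
A=\{u,h\},\qquad B=\{v,h'\},\qquad A'=\{u,h'\},\qquad B'=\{v,h\}.
\end{equation}
Both $(A,B)$ and $(A',B')$ separate $k$ from $\ell$, and each of the four sets has two matches with its complement. We have $r(A,B)=r(B',A')=1$, and all matches between $\{u,v,h,h'\}$ and the remaining journals are draws. Hence $A$ outperforms $B$, and $B'$ outperforms $A'$.

\emph{Case 4: $\bar d=1$.}
The complement of $G$ is a perfect matching, and $n\ge6$. Take three non-adjacent pairs, $kv$, $\ell u$ and $hh'$, and let $h$ beat both $u$ and $v$. Use the sets in \eqref{EqSets}. Both pairs again separate $k$ from $\ell$, and each of the four sets has $2d-2$ matches with its complement. We have $r(A,B)=r_{hv}=1$ and $r(B',A')=r_{hu}=1$, and the argument ends as in Case~3.
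\end{proof}

\subsection{Balanced problems with multiple matches}

For general weights, separating pairs with equal numbers of matches need not exist. A different argument gives a classification under $SIA$, or under $IA$ with continuity.

\begin{theorem} \label{ThMulti}
Let $M$ be an integer, connected and balanced matches matrix. The following are equivalent:
\begin{enumerate}
\item[(a)] $SIA$ and $SC$ are compatible on $\mathcal D(M)$;
\item[(b)] $IA$, $SC$ and continuity are compatible on $\mathcal D(M)$;
\item[(c)] $M$ is round-robin.
\end{enumerate}
\end{theorem}

\begin{proof}
If (c) holds, net citation gives (a) and (b) by Proposition~\ref{PropNet}. Conversely, let $f$ be a procedure as in (a) or (b). Balanced matrices with $n\le3$ are round-robin, so assume $n\ge4$.

\emph{Step 1: a forced ranking.}
Take an edge $uv$ of $G$, and consider the problem in which $u$ beats $v$ and all other pairs draw. For any third journal $h$, journal $u$ outperforms $h$, and $h$ outperforms $v$. Hence $u\succ h\succ v$ by Lemma~\ref{LemOut}.

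We claim that any two journals $k,\ell\notin\{u,v\}$ are tied. In case (a), unite all the others. Lemma~\ref{LemPair}, applied in both directions, gives a tie in the aggregate, and $SIA$ carries it back. In case (b), suppose that $k\succ\ell$. Choose a neighbour $w$ of $\ell$, and move an arbitrarily small amount from $c_{w\ell}$ to $c_{\ell w}$. Then $\ell$ outperforms $k$, whether or not $w=k$, so $\ell\succ k$ by Lemma~\ref{LemOut}. This contradicts continuity.

\emph{Step 2: a sign condition.}
For such $k,\ell$, write $\delta_h=m_{kh}-m_{\ell h}$ for $h\neq k,\ell$. These numbers sum to zero because $M$ is balanced. Suppose that $\delta_u\ge0\ge\delta_v$ and that they are not both zero.

List the matches of $k$ against third journals in decreasing order of the opponent's rank, and do the same for $\ell$. The lists have equal length. By Step~1, the opponent of $k$ is ranked weakly higher in every position and strictly higher in at least one. All results are $1/2$, so Lemma~\ref{LemPair} gives $k\succ\ell$, contrary to Step~1. Exchanging $k$ and $\ell$ also excludes the reverse inequalities. Therefore
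\begin{equation} \label{EqSign}
\operatorname{sign}(m_{ku}-m_{\ell u})=\operatorname{sign}(m_{kv}-m_{\ell v})
\end{equation}
for every edge $uv$ and all $k,\ell\notin\{u,v\}$.

If $G$ remains connected after deleting $k$ and $\ell$, then \eqref{EqSign} shows that all $\delta_h$ have the same sign. As their sum is zero,
\begin{equation} \label{EqTwin}
m_{kh}=m_{\ell h}\qquad\text{for all } h\neq k,\ell .
\end{equation}

\emph{Step 3: the structure of $M$.}
If $G$ is complete, \eqref{EqTwin} holds for all $k\neq\ell$, and $M$ is round-robin.

Otherwise, since $G$ is connected, there are different journals $i,b,j$ with $m_{ib},m_{bj}>0$ and $m_{ij}=0$. Let $h$ be any fourth journal, and apply \eqref{EqSign} to the edge $ib$ and the pair $h,j$. From $m_{hi}\ge0=m_{ji}$ we get $m_{hb}\ge m_{jb}>0$. So $b$ is adjacent to every other journal, and \eqref{EqTwin} holds for all different $k,\ell\neq b$.

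It follows that all off-diagonal entries of $M$ not involving $b$ are equal. Their common value is $m_{ij}=0$. But then $d_b=\sum_{h\neq b}d_h$, which is impossible in a balanced matrix with $n\ge4$ and positive degrees.
\end{proof}

\begin{remark} \label{RemStar}
Balancedness cannot be dropped from Theorems~\ref{ThGraph} and~\ref{ThMulti}. Suppose that one journal takes part in every match. All aggregates have the same property and satisfy the hypothesis of Proposition~\ref{PropNet}. Hence $SIA$ and $SC$ are compatible on $\mathcal D(M)$ for every star.
\end{remark}

\subsection{Journals of arbitrary size}

Self-consistency compares only journals with equally many matches, so on a single unbalanced pattern it may say very little. This weakness disappears if the domain allows the same kinds of articles to be bundled into journals in any way. We use a deterministic version of the blockmodel of Holland, Laskey and Leinhardt (1983).

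\begin{definition}
\emph{Topic domain}: Let $W$ be a symmetric $T\times T$ matrix with nonnegative rational entries. The topic domain $\mathcal T(W)$ consists of all problems with an integer matches matrix of the form
\[
m_{ij}=x_i^{\top}Wx_j\qquad(i\neq j),
\]
where the $x_i$ are nonzero vectors of $T$ nonnegative integers.
\end{definition}

Vector $x_i$ counts the articles of journal $i$ on each of $T$ topics, and $w_{ab}$ is the traffic between an article on topic $a$ and an article on topic $b$. Uniting journals adds their vectors, so $\mathcal T(W)$ is a domain. Every problem with integer $M$ lies in some topic domain: take $W=M$ and unit vectors.

\begin{theorem} \label{ThTopic}
Let $\mathcal D$ be the union of the topic domains $\mathcal T(W)$ over any family $\mathcal W$ of such matrices. The following are equivalent:
\begin{enumerate}
\item[(a)] $IA$ and $SC$ are compatible on $\mathcal D$;
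\item[(b)] $SIA$ and $SC$ are compatible on $\mathcal D$;
\item[(c)] every $W\in\mathcal W$ has rank at most one;
\item[(d)] $\mathcal D\subseteq\mathcal P$.
\end{enumerate}
Moreover, $\mathcal P$ is itself a union of topic domains. It is thus the largest such union on which the axioms are compatible.
\end{theorem}

\begin{proof}
A nonnegative symmetric matrix of rank at most one is $W=ww^{\top}$ with $w\ge0$. Taking $a_i=w^{\top}x_i$ shows that (c) implies (d). Proposition~\ref{PropNet} shows that (d) implies (b), and (b) clearly implies (a).

To see that (a) implies (c), let $W\in\mathcal W$ have rank at least two. If $w_{ab}^2=w_{aa}w_{bb}$ held for all topics $a,b$, then $W$ would equal $ww^{\top}$ with $w_a=\sqrt{w_{aa}}$. So some $2\times2$ principal submatrix $V$ is nonsingular. We use only its two topics.

Put $X=(1,1)^{\top}$ and $VX=(y_1,y_2)^{\top}$. Both $y_1$ and $y_2$ are positive, since $V$ has no zero row. With $Y=(y_2,-y_1)^{\top}$ we have $X^{\top}VY=0$ and $X^{\top}VX>0$. The vectors $X,Y$ are linearly independent and $V$ is nonsingular, so $Y^{\top}VY\neq0$.

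Let $\lambda$ be a positive common denominator of the entries of $V$. For a large integer $t$, the vectors
\[
x^{+}=\lambda(tX+Y),\qquad x^{-}=\lambda(tX-Y)
\]
have positive integer entries. Two journals with the same vector have $p+\eta$ matches, and two with different vectors have $p-\eta$ matches, where
\[
p=\lambda^2t^2X^{\top}VX,\qquad \eta=\lambda^2Y^{\top}VY\neq0 .
\]
These numbers of matches are integers, and they are positive for large $t$.

Take three journals with each vector. The matches matrix is balanced. Let $k$ have vector $x^+$ and $\ell$ have vector $x^-$. Among the other four journals, $m_{kh}-m_{\ell h}$ equals $2|\eta|$ for two of them, say $u_1,u_2$, and $-2|\eta|$ for the other two. Let $v$ be one of the latter. Then $(u_1,v)$ and $(u_2,v)$ separate $k$ from $\ell$. Let $u_1$ beat $u_2$, and let all other pairs draw. Journal $u_1$ outperforms $v$, and $v$ outperforms $u_2$, so Lemma~\ref{LemObs} contradicts (a).

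Finally, take a problem in $\mathcal P$ with weights $a_i$. If at least three weights are positive, each positive weight satisfies $a_i^2=m_{ij}m_{ih}/m_{jh}$ for suitable $j,h$, so all $a_i^2$ are rational. If at most two are positive, the weights can be replaced by integers giving the same $M$. In both cases $W=aa^{\top}$ is rational. With unit vectors, the problem belongs to $\mathcal T(W)$, which is contained in $\mathcal P$.
\end{proof}

\begin{remark}
The obstruction needs only six journals and one pair that does not draw. The ratio of any two off-diagonal entries of its matches matrix tends to one as $t\to\infty$. Hence the conflict occurs arbitrarily close to round-robin problems.
\end{remark}

\section{Conclusions} \label{Sec6}

We have located the conflict between invariance to aggregation and self-consistency in three classes of domains. Rank one in Theorem~\ref{ThTopic} means that topics may differ in the volume of their citation traffic, but not in how it is distributed over the other topics. In this model, therefore, a self-consistent ranking can ignore the level of aggregation precisely when the literature has no separate fields. The classifications of balanced patterns carry the same message. Apart from the four-journal exception under the weaker axiom, any departure from uniform traffic within the classes studied brings the impossibility back.

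Theorem~\ref{ThTotals} describes the price of keeping invariance on the unrestricted domain. An anonymous method must then disregard where citations come from, and may use only how many are received and given.

Our results have limits. We have not classified individual unbalanced patterns, where Remark~\ref{RemStar} shows that further possibilities exist. For balanced patterns with multiple matches, Theorem~\ref{ThMulti} assumes connectedness together with either strong invariance or continuity. Proposition~\ref{PropFour} shows that plain invariance admits exceptions with four journals. It remains open whether round-robins are the only connected balanced possibility under plain invariance when the number of journals is large enough.

\section*{References}

\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=2pt}
\item Black, D. (1948). On the rationale of group decision-making. \emph{Journal of Political Economy}, 56(1):23--34.
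\item Bouyssou, D. (1992). Ranking methods based on valued preference relations: A characterization of the net flow method. \emph{European Journal of Operational Research}, 60(1):61--67.
\item Chebotarev, P. (1994). Aggregation of preferences by the generalized row sum method. \emph{Mathematical Social Sciences}, 27(3):293--320.
\item Chebotarev, P. and Shamis, E. (1997). Constructing an objective function for aggregating incomplete preferences. In Tangian, A. and Gruber, J., editors, \emph{Constructing Scalar-Valued Objective Functions}, pages 100--124. Springer, Berlin.
\item Chebotarev, P. and Shamis, E. (1998). Characterizations of scoring methods for preference aggregation. \emph{Annals of Operations Research}, 80:299--332.
\item Csat\'o, L. (2019a). Journal ranking should depend on the level of aggregation. \emph{Journal of Informetrics}, 13(4):100975. arXiv:1904.06300.
\item Csat\'o, L. (2019b). An impossibility theorem for paired comparisons. \emph{Central European Journal of Operations Research}, 27(2):497--514. arXiv:1612.00186.
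\item Holland, P. W., Laskey, K. B., and Leinhardt, S. (1983). Stochastic blockmodels: First steps. \emph{Social Networks}, 5(2):109--137.
\item Kalai, E. and Muller, E. (1977). Characterization of domains admitting nondictatorial social welfare functions and nonmanipulable voting procedures. \emph{Journal of Economic Theory}, 16(2):457--469.
\item Rubinstein, A. (1980). Ranking the participants in a tournament. \emph{SIAM Journal on Applied Mathematics}, 38(1):108--111.
\item Szpilrajn, E. (1930). Sur l'extension de l'ordre partiel. \emph{Fundamenta Mathematicae}, 16:386--389.
\end{list}

\end{document}
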